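\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Keyless Trajectory Secrecy for Multi-Sensor Fusion Under Independent Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Liu and He proposed an encoding for multi-sensor fusion under which the mean error of one prescribed eavesdropping filter diverges. This paper gives a guarantee against every estimator: over the infinite horizon, the intercepted data contain at most $\varepsilon$ bits about the entire state trajectory, while the legitimate user's error covariance stays bounded. The plant is linear and Gaussian. The packet-dropping channels are independent and memoryless, with known statistics and reliable public acknowledgments. The sensors have private randomness but no key, and their average packet lengths are limited. If all sensors hear all acknowledgments, the guarantee is achievable for every $\varepsilon>0$ under an explicit dropout condition and an explicit bit-rate condition. For positive definite process noise both conditions are necessary, the second up to equality, even if the leakage only has to be sublinear in time. If each sensor hears only its own acknowledgments, the same dropout condition suffices at higher finite rates. For that architecture, with positive definite process noise and individually reliable channels, we also determine the least possible leakage rate when the bit rates are too low for secrecy.
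\end{abstract}

\section{Introduction}

A fusion center estimates the state of a plant from packets sent by several wireless sensors. Some packets are lost, and some are overheard. Privacy-preserving fusion estimation (PPFE) asks for an encoding, called a privacy-preserving mechanism (PPM), that keeps the state available to the legitimate user and hidden from an eavesdropper.

For one sensor that measures the state exactly and sends real-valued packets, the state-secrecy codes of Tsiamis, Gatsis and Pappas \cite{TGP1,TGP2} exploit a \emph{critical event}: a packet that the user receives and the eavesdropper misses. These codes protect the current state asymptotically. Output measurements and leakage about past states are left open in \cite{TGP2}. Hu \emph{et al.} \cite{Hu} make the eavesdropper's optimal error diverge in prescribed directions, using a shared key. Secure estimation through a single encoder has been related to secrecy capacity by Li, Lai and Zhang \cite{Li} and, for nonstochastic channels, by Wiese \emph{et al.} \cite{Wiese}. Czap \emph{et al.} \cite{Czap} found the secret-message capacity of an erasure channel with public acknowledgments. Their block codes have a nonzero error probability and control leakage one block at a time, so they do not by themselves track an unstable plant.

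Our starting point is the multi-sensor result of Huang, Liu and He \cite{HLH}. They give sufficient conditions for a bounded user covariance, based on a modified Riccati equation. Their Theorem 4 states that, after a critical event, the mean error diverges for an eavesdropper who runs the prescribed decoder and filter. This criterion depends on the eavesdropper's choice of filter, because the conditional mean has zero mean error under every encoding. Moreover, \cite{HLH} does not limit packet lengths and gives no necessary conditions.

We keep the plant and the Bernoulli channels of \cite{HLH}, taking the channels to be independent with known statistics, and we limit the average packet lengths. The contributions are the following.

(1) We construct a keyless PPM with bounded user covariance whose total leakage about the whole trajectory is at most any given $\varepsilon>0$ (Theorem \ref{th:suff}). It needs a dropout condition (C1) and a rate condition (C2) if acknowledgments reach all sensors. Otherwise (C1) and higher finite rates suffice. Every eavesdropping estimator, even a noncausal one, then has mean-square error matrix at least $4^{-\varepsilon}$ times the open-loop covariance at every time (Corollary \ref{cor:eve}).

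(2) Suppose that (C1) holds, critical events are possible on all channels, and the plant is stabilizable from its noise. Then, at sufficiently high finite rates, the user's asymptotic error can be brought arbitrarily close to the optimum without secrecy or rate constraints (Theorem \ref{th:acc}).

(3) For positive definite process noise, (C1) and the nonstrict form of (C2) are necessary, even for sublinear leakage (Theorem \ref{th:nec}). If, in addition, each sensor hears only its own acknowledgments and every dropout probability $p_i$ satisfies $p_i\rho(A)^2<1$, then at rates strictly sufficient for estimation the least leakage rate is the value of a linear program (Theorem \ref{th:leak}).

Several ingredients come from earlier work. Without an eavesdropper, dropout conditions of type (C1) are due to Gupta, Martins and Baras \cite{GMB}, and rate conditions on unobservable subspaces appear in Matveev and Savkin \cite{MS}. Our source code combines binning \cite{SW} with random time-invariant tree codes \cite{SH}. Keys from channel differences go back to Maurer \cite{Maurer}. The balance between key generated and ciphertext intercepted, in both coding and converse, is the idea of \cite{Czap}. The contribution here is the resulting characterization of secrecy for causal multi-sensor estimation. Our PPM needs a start-up delay and growing memory, and it is far more complex than those of \cite{HLH,TGP2}.

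Section II states the problem. Section III gives the design, analyzes the user and the eavesdropper, and proves the converses. Section IV contains examples, and Section V concludes.

\textit{Notations:} Logarithms are to base $2$, and $H$ and $I$ denote entropy and mutual information. The spectral radius of $A$ is $\rho(A)$, and $h(A)=\sum_\lambda\log\max\{|\lambda|,1\}$, with eigenvalues counted by multiplicity. We write $t^+=\max\{t,0\}$ and $m(S)=\sum_{i\in S}m_i$. The Euclidean norm is $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. The letter $c$ denotes positive constants that do not depend on time and may change between occurrences.

\section{Problem Statement}

\subsection{Multi-Sensor System and Channels}

Consider
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i=1,\dots,M,
\end{equation}
with $x_k\in\mathbb{R}^n$. The initial state and all noise vectors are independent and Gaussian. The noises have zero mean and covariances $Q\ge0$ and $R_i>0$. The whole trajectory is denoted by $x=(x_k)_{k\ge0}$.

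At time $k$, sensor $i$ sends a packet $z_{i,k}$. The user receives it if $\gamma_{i,k}=1$, and the eavesdropper receives it if $\gamma^e_{i,k}=1$. The binary pairs $(\gamma_{i,k},\gamma^e_{i,k})$ are independent over $i$ and $k$, identically distributed over $k$, and independent of the plant and its measurements. The two entries of a pair may be dependent. Let $\Gamma$ collect all the pairs, and put
\[
b_i=\Pr\{\gamma_{i,k}=1\}>0,\qquad e_i=\Pr\{\gamma^e_{i,k}=1\}>0,\qquad \kappa_i=\Pr\{\gamma_{i,k}=1,\gamma^e_{i,k}=0\}.
\]
The dropout probability is $p_i=1-b_i$, and at least one party receives the packet with probability $u_i=e_i+\kappa_i$. Let $\cP=\{i:\kappa_i>0\}$ be the set of channels on which critical events are possible. Define
\begin{equation}\label{eq:sigma}
\alpha_i=\frac{e_i}{u_i},\qquad \theta_i=\alpha_i+\frac{\kappa_i}{b_i},\qquad \sigma_i=\frac{\kappa_i}{\theta_i}.
\end{equation}
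When $\gamma_{i,k}$ and $\gamma^e_{i,k}$ are independent, $\sigma_i$ equals the secret-message capacity in \cite[Corollary 1]{Czap}.

\subsection{Admissible PPMs}

Each sensor has private randomness, independent of everything else and unknown to all other parties. The packet $z_{i,k}$ is a binary string computed from $y_{i,0},\dots,y_{i,k}$, this randomness, and acknowledgments. Under \emph{local feedback}, as in \cite{HLH}, sensor $i$ knows $\gamma_{i,t}$ for $t<k$. Under \emph{broadcast feedback} it knows $\gamma_{j,t}$ for all $j$ and $t<k$. No sensor knows the wiretap outcomes.

Given the acknowledgments, $z_{i,k}$ ranges over a prefix-free set. Let $\Lambda_{i,K}$ be the expected total length of $z_{i,0},\dots,z_{i,K-1}$. For given rates $r_i\in(0,\infty)$ we require
\begin{equation}\label{eq:rate}
\limsup_{K\to\infty}\Lambda_{i,K}/K\le r_i .
\end{equation}
The user computes $\hat x_k$ from the packets and dropouts it has observed up to time $k$. The eavesdropper knows the PPM and is given all of $\Gamma$. With $E^K$ denoting the packets intercepted before time $K$, the leakage is
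\[
\cL_K=I(x;E^K\mid\Gamma),\qquad \cL_\infty=\lim_{K\to\infty}\cL_K=I(x;E^\infty,\Gamma).
\]

\subsection{Problem}

\begin{definition}\label{def}
A PPM and a fusion estimator achieve $\varepsilon$-secrecy if
(i) $\sup_k\E\|x_k-\hat x_k\|^2<\infty$, and
(ii) $\cL_\infty\le\varepsilon$.
\end{definition}

Requirement (i) is that of \cite{HLH}. Requirement (ii) replaces the divergence of one filter's mean error.

\begin{problem}
Determine the channel probabilities and rates for which $\varepsilon$-secrecy is achievable, and how much must leak when the rates are too low.
\end{problem}

Let $O_i=[C_i;C_iA;\dots;C_iA^{n-1}]$. For $S\subseteq\{1,\dots,M\}$, the subspace
\[
\cN_S=\bigcap_{i\notin S}\ker O_i
\]
is $A$-invariant and invisible to the sensors outside $S$. It is $\mathbb{R}^n$ when $S$ contains all sensors. Put $\rho_S=\rho(A|_{\cN_S})$ and $h_S=h(A|_{\cN_S})$, both zero if $\cN_S=\{0\}$. The answer involves two conditions:
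\begin{align}
\rho_S^2\prod_{i\in S\cap\cP}p_i&<1&&\text{for every }S,\tag{C1}\\
\sum_{i\in S}\sigma_ir_i&>h_S&&\text{for every $S$ with }h_S>0.\tag{C2}
\end{align}
Empty products equal $1$, so (C1) includes joint detectability, $\rho_\emptyset<1$. In terms of the channel capacities $\mathscr{C}_i=-\frac12\log p_i$ used in \cite{HLH}, (C1) reads $\mathscr{C}(S\cap\cP)>\log\rho_S$. We also write $h^{(i)}=h(A)-h(A|_{\ker O_i})$ for the entropy visible to sensor $i$.

\section{Main Results}

We first construct the PPM and then verify the two requirements of Definition \ref{def}. The last subsection proves the converses.

For each eigenvalue modulus $\rho$ of $A$, let $\Pi_\rho$ be the spectral projector for the eigenvalues of that modulus. It is a real polynomial in $A$, so it preserves every $A$-invariant subspace. Choose matrices $F_i$ with $O_iA=F_iO_i$, and a number $a\ge2$ that bounds $\|A\|$ and all $\|F_i\|$. Let $O=[O_1;\dots;O_M]$ have $D$ rows.

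\subsection{Design of the PPM and the Fusion Decoder}

For $k\ge n$, sensor $i$ rounds $F_i^{n-1}[y_{i,k-n+1};\dots;y_{i,k}]$ to an integer vector $q_{i,k}$. With $\nu_t=\|w_t\|+\sum_i\|v_{i,t}\|$,
\begin{equation}\label{eq:q}
\|q_{i,k}-O_ix_k\|\le c\Big(1+\sum_{k-n<t\le k}\nu_t\Big).
\end{equation}
Fix a period $N\ge n$, a starting time $k_0\ge N$ and message rates $m_i>0$. Put $\tau_j=k_0+jN$ and $\ell_i=\lfloor m_iN\rfloor$. At time $\tau_j$, $j\ge0$, sensor $i$ creates a \emph{base message}, consisting of the first $\ell_i$ binary digits of
\begin{equation}\label{eq:hash}
\sum_{t=0}^j g_{i,t}^\top q_{i,\tau_{j-t}}\pmod 1 ,
\end{equation}
where the $g_{i,t}$ are public real vectors. The message length does not depend on the data, so it reveals nothing. The next lemma shows that such messages suffice even though the noise is unbounded.

\begin{lemma}\label{lem:code}
Suppose that $m(S)>h_S-h_\emptyset$ for all nonempty $S$. For all sufficiently large $N$ there are vectors $g_{i,t}$ with the following property for every $k_0\ge N$. From all base messages created up to time $\tau_J$, one can compute vectors $\check q_{i,J}$ such that $\sup_J\E\|\check q_{i,J}-O_ix_{\tau_J}\|^4<\infty$ for each $i$.
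\end{lemma}

\begin{IEEEproof}
Passing to the quotient of the state space by $\cN_\emptyset$ leaves the measurements unchanged and replaces $h_S$ by $h_S-h_\emptyset$. We may therefore assume that $\cN_\emptyset=\{0\}$, so that $O$ has a left inverse $G$. Choose $\delta>0$ with $m(S)\ge h_S+2\delta$ for all nonempty $S$. In this proof, $c$ is independent of $N$ and $k_0$.

Let $\Psi=\sum_\rho\max\{\rho,1\}^N\Pi_\rho$. Then $\|\Psi^{-1}\|\le c$, $\|\Psi\|\le ca^N$, and $\|\Psi^{-1}A^t\|\le cN^n$ for $0\le t\le N$. Define a seminorm on pairs of vectors in $\mathbb{R}^D$ by
\[
\varphi(\eta',\eta)=\|\Psi^{-1}(G\eta-A^NG\eta')\|+\|\eta-OG\eta\| .
\]
The \emph{weight} of a finite sequence $(\eta_0,\eta_1,\dots)$ is $W=\prod_j(1+\varphi(\eta_{j-1},\eta_j))$, with $\eta_{-1}=0$. A vector in $\mathbb{Z}^D$ is \emph{supported on $S$} if its blocks with index $i\notin S$ vanish.

\emph{Step 1: counting.} For fixed $\eta'$ and $r\ge1$, we claim that at most $cr^D2^{Nh_S}$ integer vectors $\eta$ supported on $S$ satisfy $\varphi(\eta',\eta)\le r$.

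The difference $\zeta$ of two such vectors has $\varphi(0,\zeta)\le2r$, which gives $\|O_iG\zeta\|\le2r$ for $i\notin S$. Hence $G\zeta$ is within $cr$ of some $\xi\in\cN_S$. It follows that $\|\Psi^{-1}\xi\|\le cr$ and $\|\zeta-O\xi\|\le cr$. In a fixed basis of $\cN_S$, the map $\Psi$ is diagonal, with entries at least $1$ whose product is $2^{Nh_S}$. The possible $\xi$ are thus covered by $c2^{Nh_S}$ balls of radius $r$. Each ball accounts for at most $cr^D$ integer vectors $\zeta$, which proves the claim. Summing over dyadic values of $r$ gives
\begin{equation}\label{eq:count}
\sum_{\eta\text{ supported on }S}(1+\varphi(\eta',\eta))^{-D-1}\le c2^{Nh_S}.
\end{equation}

\emph{Step 2: choice of the $g_{i,t}$.} Consider sequences $\Delta=(\Delta_0,\dots,\Delta_{L-1})$ in $\mathbb{Z}^D$ with $\Delta_0\ne0$. Call $\Delta$ \emph{silent} if $\sum_{t=0}^jg_{i,t}^\top\Delta_{i,j-t}$ is within $2^{-\ell_i}$ of an integer for all $i$ and all $j<L$. Let $S_j$ be the nonempty set of $i$ for which $\Delta_{i,t}\neq0$ for some $t\le j$.

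Draw all entries of all $g_{i,t}$ independently and uniformly from $[0,1)$. Let $j_i$ be the first index with $\Delta_{i,j_i}\ne0$, if there is one. For $j\ge j_i$, the sum above equals $g_{i,j-j_i}^\top\Delta_{i,j_i}$ plus terms involving only earlier $g_{i,t}$. These sums are therefore independent and uniform modulo $1$, and
\[
\Pr\{\Delta\text{ is silent}\}\le\prod_{j<L}4^M2^{-Nm(S_j)} .
\]
Since $\Delta_j$ is supported on $S_j$, we can sum successively over $\Delta_{L-1},\dots,\Delta_0$, splitting each sum according to $S_j$ and applying \eqref{eq:count}. For large $N$ this gives
\[
\E\sum_{L\ge1}2^{\delta NL}\sum_{\Delta\text{ silent, of length }L}W(\Delta)^{-D-1}\le\sum_{L\ge1}(c2^{-\delta N})^L\le1 .
\]
Fix $g_{i,t}$ for which the double sum is at most $1$. With $\delta'=\delta/(2D+2)$, every silent sequence of length $L$ then satisfies
\begin{equation}\label{eq:dist}
W(\Delta)\ge2^{2\delta'NL}.
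\end{equation}

\emph{Step 3: decoding.} Let $\eta_j=[q_{1,\tau_j};\dots;q_{M,\tau_j}]$. Among the integer sequences that reproduce the base messages up to index $J$, choose one of least weight, $(\check\eta_0,\dots,\check\eta_J)$, breaking ties in a fixed way. The minimum exists by Step 1. The vectors $\check q_{i,J}$ are the blocks of $\check\eta_J$.

Suppose that $\check\eta$ and $\eta$ first differ at index $J-L+1$, and put
\[
W_L=\prod_{j=J-L+1}^J(1+\varphi(\eta_{j-1},\eta_j)).
\]
By minimality, the same product for $\check\eta$ is at most $W_L$. The last $L$ terms of $\check\eta-\eta$ form a silent sequence $\Delta$, and the triangle inequality gives $W(\Delta)\le W_L^2$. By \eqref{eq:dist}, $W_L\ge2^{\delta'NL}$.

We also have $\|G\Delta_j\|\le a^N\|G\Delta_{j-1}\|+ca^N\varphi(\Delta_{j-1},\Delta_j)$ and $\|\Delta_j-OG\Delta_j\|\le\varphi(\Delta_{j-1},\Delta_j)$. Hence $\|\check\eta_J-\eta_J\|\le ca^{NL}W_L^2$. Define $\chi$, independent of $N$, by $2^{\chi\delta'}=2a^4$. Bounding the indicator of $\{W_L\ge2^{\delta'NL}\}$ by $(2^{-\delta'NL}W_L)^\chi$ yields
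\begin{equation}\label{eq:series}
\E\|\check\eta_J-\eta_J\|^4\le c\sum_{L=1}^{J+1}2^{-NL}\,\E W_L^{8+\chi}.
\end{equation}
For $j\ge1$, \eqref{eq:sys} and \eqref{eq:q} give
\[
1+\varphi(\eta_{j-1},\eta_j)\le cN^n\Big(1+\sum_{\tau_{j-1}-n<t\le\tau_j}\nu_t\Big).
\]
The factor with $j=0$ has finite moments of all orders and depends only on $x_0$ and the noises up to $\tau_0$. We use it as its own bound. Since $N\ge n$, the bounds with even $j$ are independent, and so are those with odd $j$. The Cauchy--Schwarz and Minkowski inequalities give
\[
\E W_L^{8+\chi}\le c'(cN^{n+1})^{(8+\chi)L},
\]
where only $c'$ depends on $N$ and $k_0$. For large $N$, \eqref{eq:series} is thus bounded by a convergent geometric series, uniformly in $J$. Together with \eqref{eq:q}, this proves the lemma.
\end{IEEEproof}

\emph{Rescue messages.} A long outage of one channel stalls this joint decoder. Under broadcast feedback the other sensors can compensate. Let $d_{i,k}\in\{0,\dots,k+1\}$ be the number of consecutive dropouts of channel $i$ ending at time $k$. Put $\bar d_k=\max_id_{i,k-1}$, $\bar p=\max_ip_i<1$ and $\beta=\lceil2\log a\rceil$, and fix a threshold $d_0\ge1$. Whenever $k\ge k_0$ and $\bar d_k\ge d_0$, each sensor $i$ creates a \emph{rescue message}, consisting of the entries of $q_{i,k}$ modulo $2^{\beta\bar d_k}$. The expected number of rescue bits per sensor and time step is at most
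\[
r_0=D\beta M\sum_{d\ge d_0}d\,\bar p^{\,d},
\]
which tends to zero as $d_0\to\infty$.

We use three designs. In D2 and D3, which need only local feedback, we set $r_0=0$.
\begin{itemize}
\item[D1:] Lemma \ref{lem:code} is applied to the whole network, and rescue messages are used.
\item[D2:] Lemma \ref{lem:code} is applied to each sensor alone, which requires $m_i>h^{(i)}$. There are no rescue messages.
\item[D3:] As D1, but without rescue messages.
\end{itemize}

\emph{Encryption and transmission.} Fix $s_i\ge0$. At each time $k\ge0$, sensor $i$ draws $\lfloor(k+1)s_i\rfloor-\lfloor ks_i\rfloor$ fresh uniform bits. Each possible message bit of time $k$ has its own public binary \emph{coefficient vector}, indexed by the random bits that the sensor draws before time $k$. The message bit is encrypted by adding, modulo $2$, those random bits that have coefficient $1$ and were delivered to the user.

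The packet $z_{i,k}$ consists of the fresh random bits, all base ciphertexts created so far and not yet delivered, and the rescue ciphertext of time $k$, if any. Thus base ciphertexts are repeated unchanged until delivery, and everything else is sent once. The acknowledgments determine the packet format, and the user can decrypt every ciphertext on arrival. A base ciphertext is sent $1/b_i$ times on average, so
\begin{equation}\label{eq:length}
\Lambda_{i,K}\le K(s_i+m_i/b_i+r_0).
\end{equation}

\subsection{Estimation Performance of the Legitimate User}

The following observation is used to decode residues.

\begin{lemma}\label{lem:res}
Let $q\in\mathbb{Z}$ and $\tilde q\in\mathbb{R}$. Let $\hat q$ be an integer nearest to $\tilde q$ among those congruent to $q$ modulo $2^\ell$. Then $|\hat q-q|^2\le16\cdot4^{-\ell}|\tilde q-q|^4$.
\end{lemma}

\begin{IEEEproof}
If $|\tilde q-q|<2^{\ell-1}$, then $\hat q=q$. Otherwise, multiply the inequalities $|\hat q-q|^2\le4|\tilde q-q|^2$ and $1\le4^{1-\ell}|\tilde q-q|^2$.
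\end{IEEEproof}

\begin{theorem}\label{th:user}
Suppose that $\rho_S^2\prod_{i\in S}p_i<1$ for every $S$. Under D1 or D2, for any $k_0\ge N$, $d_0$, $s_i$ and coefficient vectors, there is a fusion estimator for which the variables $\E[\|x_k-\hat x_k\|^2\mid\Gamma]$, $k\ge0$, are uniformly integrable. In particular, (i) holds. The same is true under D3 if, in addition, $p_i\rho(A)^2<1$ for all $i$.
\end{theorem}

\begin{IEEEproof}
Here constants may depend on the design parameters. The state, the $q_{i,k}$ and the base messages are jointly independent of $\Gamma$. By Lemma \ref{lem:code}, $F_i^{t-\tau_J}\check q_{i,J}$ predicts both $O_ix_t$ and $q_{i,t}$, for $t\ge\tau_J$, with fourth error moment at most $ca^{4(t-\tau_J)}$.

We first show that under D1 and D2, whenever $\gamma_{i,t}=1$, the user can compute at time $t$ a vector $\hat o_{i,t}$ with
\begin{equation}\label{eq:o}
\E[\|\hat o_{i,t}-O_ix_t\|^2\mid\Gamma]\le c .
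\end{equation}
For $t<k_0$ the prior mean suffices. For $t\ge k_0$ under D2, the user holds all base messages of sensor $i$, and the latest is less than $N$ steps old, so prediction suffices.

Under D1, the user holds all base messages created up to time $t-1-\bar d_t$. The latest of them is at most $\bar d_t+N$ steps old. If there is none, then $t\le k_0+\bar d_t$, and we predict by the prior mean. In both cases the conditional fourth error moment is at most $ca^{4\bar d_t}$. This gives \eqref{eq:o} when $\bar d_t<d_0$. Otherwise the packet contains a rescue message, and \eqref{eq:o} follows from Lemma \ref{lem:res} and \eqref{eq:q}, because $4^\beta\ge a^4$.

Next we estimate each component $\Pi_\rho x_k$. For $\rho<1$ the prior mean has bounded error. Fix $\rho\ge1$, and let $d$ be the least nonnegative integer for which $S=\{i:d_{i,k}>d\}$ satisfies $\Pi_\rho\cN_S=\{0\}$. We have $d\le k+1$ because $\rho_\emptyset<1$.

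Suppose that $d\le k$. Each sensor $i\notin S$ delivered a packet at time $k-j$, where $j=d_{i,k}\le d$. Invariance of $\ker O_i$ gives $O_i\Pi_\rho A^jO_i^\dagger O_i=O_i\Pi_\rho A^j$. Hence $O_i\Pi_\rho A^jO_i^\dagger\hat o_{i,k-j}$ estimates $O_i\Pi_\rho x_k$ with conditional mean-square error at most
\begin{equation}\label{eq:age}
c(1+d)^{2n}\rho^{2d}.
\end{equation}
The maps $O_i$, $i\notin S$, are jointly injective on the range of $\Pi_\rho$. One of finitely many left inverses therefore gives an estimate of $\Pi_\rho x_k$ that obeys \eqref{eq:age}. If $d=k+1$, the prior mean obeys \eqref{eq:age}.

If $d\ge j\ge1$, the set $S=\{i:d_{i,k}\ge j\}$ has $\rho_S\ge\rho$. Thus
\[
\Pr\{d\ge j\}\le\sum_{S:\rho_S\ge\rho}\Big(\prod_{i\in S}p_i\Big)^j .
\]
Each product is strictly less than $\rho^{-2}$. So some moment of \eqref{eq:age} of order greater than $1$ is bounded in $k$, which proves uniform integrability.

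Under D3, use the latest $\tau_J\le k-1-\bar d_k$, or the prior mean if there is none. For $\rho\ge1$, $\Pi_\rho x_{\tau_J}$ is a fixed linear function of $Ox_{\tau_J}$, because $\rho_\emptyset<1$. Propagating its estimate by $\Pi_\rho A^{k-\tau_J}$ gives \eqref{eq:age} with $d=\bar d_k$. The bound $\Pr\{\bar d_k\ge j\}\le M\bar p^{\,j}$ completes the proof.
\end{IEEEproof}

\subsection{Confidentiality Analysis: Arbitrary Eavesdropping Estimators}

The next lemma bounds the leakage for all horizons at once.

\begin{lemma}\label{lem:pad}
Let $\mu_i\ge0$ satisfy $\mu_i>\alpha_im_i+r_0-\kappa_is_i$ for all $i$. For every $\varepsilon>0$ there are a starting time $k_0\ge N$ and fixed coefficient vectors such that
\[
\cL_K\le\varepsilon+\sum_i\lceil\mu_iK\rceil\qquad\text{for all }K.
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: leakage and rank.} Condition on $\Gamma$. Call a random bit \emph{hidden} if it is delivered and not intercepted. To each ciphertext bit that is ever intercepted, associate one \emph{row}: its coefficient vector restricted to the hidden bits, extended by zeros. Order the rows of each channel by creation time. Call a row \emph{dependent} if it lies in the binary span of the earlier rows of that channel.

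The data $E^K$ are determined by intercepted random bits and by the ciphertext bits whose rows are created up to time $K$. The intercepted random bits are independent of the trajectory, the messages and the hidden bits. The entropy of these ciphertext bits is at most the number of rows. Given the trajectory, the messages and the intercepted random bits, their entropy equals the rank of the rows. Different channels use different hidden bits, so their ranks add. Hence $\cL_K$ is at most the expected number of dependent rows created up to time $K$.

\emph{Step 2: concentration.} Fix a channel, omit its index, and put $3\delta=\mu-\alpha m-r_0+\kappa s>0$. Let $X_k$ be the number of rows created up to time $k$, and let $U_k$ be the number of hidden bits sent before $k$. Both are functions of $\Gamma$. We claim that for $k\ge k_0$,
\begin{equation}\label{eq:conc}
\Pr\{X_k>(\alpha m+r_0+\delta)k\ \text{ or }\ U_k<(\kappa s-\delta)k\}\le c\exp(-k^{1/5}/c),
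\end{equation}
with $c$ independent of $k_0$.

We use McDiarmid's inequality \cite{McD}: if a function of $l$ independent variables changes by at most $C$ when one variable changes, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(lC^2))$. This applies directly to $-U_k$, and $\E U_k=\kappa\lfloor ks\rfloor$.

A base ciphertext is intercepted exactly when the eavesdropper receives it in the first slot in which either party does. This has probability $\alpha$. At most $k/N$ base messages are created up to time $k$, so $\E X_k\le(\alpha m+r_0)k$.

Put $T=\lceil k^{1/5}\rceil$. Let $X_k'\le X_k$ count only the base bits intercepted in their first $T$ slots and the intercepted rescue bits created at times $t$ with $\bar d_t<T$. Then $X'_k=X_k$ unless some channel has $T$ consecutive dropouts starting in $[0,k]$, which has probability at most $M(k+1)\bar p^{\,T}$. Moreover, $X_k'$ depends on at most $k+T$ slots, and changing the outcomes in one slot changes it by at most $cT^2$. McDiarmid's inequality now gives \eqref{eq:conc}.

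\emph{Step 3: choice of the coefficient vectors.} Call a dependent row created at time $k$ \emph{exceptional} if at least $\mu k$ earlier rows of its channel are dependent. Among the rows created up to time $K$, at most $\lceil\mu K\rceil$ are dependent without being exceptional.

Draw all coefficient vectors independently and uniformly, independently of $\Gamma$. Given $\Gamma$ and the earlier rows, a row created at time $k$ is uniform on a binary space of dimension $U_k$. Suppose that the event in \eqref{eq:conc} does not occur and that at least $\mu k$ earlier rows are dependent. The earlier rows then have rank at most $X_k-\mu k\le U_k-\delta k$, so the new row is dependent with probability at most $2^{-\delta k}$.

At most $ck$ rows are created at time $k$, because $\bar d_k\le k$. The expected number of exceptional rows over all time is therefore at most
\[
\sum_{k\ge k_0}ck\big(2^{-\delta k}+c\exp(-k^{1/5}/c)\big).
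\]
For large $k_0$, the sum of these bounds over the channels is at most $\varepsilon$. Some fixed choice of coefficient vectors does at least as well as the average, and Step 1 completes the proof.
\end{IEEEproof}

This proof uses only the lengths and creation times of the messages, and their independence of the random bits. It is valid for every period $N\ge1$. If two message streams use separate random bits, their ranks add, and so do their leakage bounds.

\begin{theorem}\label{th:suff}
Suppose that (C1) holds. Then $\varepsilon$-secrecy is achievable for every $\varepsilon>0$ in each of the following cases:
\begin{itemize}
\item[(a)] feedback is broadcast and (C2) holds;
\item[(b)] feedback is local and $\sigma_ir_i>h^{(i)}$ for all $i\in\cP$;
\item[(c)] feedback is local, (C2) holds, and $p_i\rho(A)^2<1$ for all $i\in\cP$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Switch off the sensors outside $\cP$, which have $\sigma_i=0$. In the remaining network, the subspace associated with $S\subseteq\cP$ is $\cN_{S\cup\cP^c}$, so all hypotheses are inherited. If $\cP$ is empty, (C1) says that $A$ is stable, and the prior mean suffices. We may thus assume that all $\kappa_i$ are positive. By (C1), $h_\emptyset=0$.

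Use D1, D2 and D3 in cases (a), (b) and (c), respectively. Put $m_i=t\sigma_ir_i$, with $t<1$ so close to $1$ that Lemma \ref{lem:code} applies. Take $N$ and the $g_{i,\cdot}$ from that lemma. By \eqref{eq:sigma},
\[
\kappa_i(r_i-m_i/b_i)-\alpha_im_i=(1-t)\kappa_ir_i>0 .
\]
Hence $s_i=r_i-m_i/b_i-r_0$ satisfies $\kappa_is_i>\alpha_im_i+r_0$, provided that $d_0$ is large in case (a). The rate constraint follows from \eqref{eq:length}. Lemma \ref{lem:pad} with $\mu_i=0$ gives (ii), and Theorem \ref{th:user} gives (i).
\end{IEEEproof}

To translate leakage into estimation error, we use the Gaussian rate-distortion bound \cite{CT}. For a scalar Gaussian variable $\xi$, any data $Y$ and any function $f$,
\begin{equation}\label{eq:rd}
\E(\xi-f(Y))^2\ge4^{-I(\xi;Y)}\operatorname{Var}\xi .
\end{equation}

\begin{corollary}\label{cor:eve}
Let $\cL_\infty\le\varepsilon$, and let $\tilde x^e_k$ be the error of any estimate of $x_k$ computed from $(E^\infty,\Gamma)$. Then
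\[
\E(f^\top\tilde x^e_k)^2\ge4^{-\varepsilon}f^\top\operatorname{Cov}(x_k)f\qquad\text{for all }k\text{ and all }f\in\mathbb{R}^n .
\]
If $Q>0$ and $\rho(A)>1$, then also $\liminf_k\|\tilde x_k^e\|^{1/k}\ge\rho(A)$ almost surely.
\end{corollary}

\begin{IEEEproof}
The first claim is \eqref{eq:rd} for $\xi=f^\top x_k$. For the second, note that for $k\ge1$ the standard deviation of $x_k$ in some direction is at least $\rho(A)^k/c$. Under the product of the laws of $x$ and $(E^\infty,\Gamma)$, the event $\|\tilde x^e_k\|\le\rho(A)^k/k^2$ therefore has probability at most $c/k^2$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Finite mutual information makes the joint law absolutely continuous with respect to the product law, so the same holds under the joint law.
\end{IEEEproof}

Requirement (i) says nothing about the size of the user's error, and for a stable plant it is met by sending nothing. We therefore compare the user with
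\[
x_k^*=\E\big[x_k\mid\Gamma,\ \{y_{i,t}:t\le k-d_{i,k},\ 1\le i\le M\}\big].
\]
Under any encoding, the user's data are functions of these conditioning variables and independent randomness. No encoding, secret or not, can thus achieve a smaller mean-square error than $x_k^*$.

\begin{theorem}\label{th:acc}
Suppose that (C1) holds, all $\kappa_i$ are positive, and $(A,Q^{1/2})$ is stabilizable. For all $\varepsilon,\delta>0$, there are finite rates at which $\varepsilon$-secrecy is achievable under local feedback with
\[
\limsup_{k\to\infty}\big(\E\|x_k-\hat x_k\|^2-\E\|x_k-x_k^*\|^2\big)\le\delta .
\]
\end{theorem}

\begin{IEEEproof}
Fix the design D2 of Theorem \ref{th:suff}(b) for leakage $\varepsilon/2$, and call its estimator $\hat x_k^0$. By uniform integrability, there is $J$ such that the events $\mathcal G_k=\{\max_id_{i,k}\le J\}$ satisfy $\E[\|x_k-\hat x^0_k\|^2\mathbf 1_{\mathcal G_k^c}]\le\delta/2$ for all $k$.

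Add a second stream of base messages, with period $1$, starting time $k_1\ge k_0$ and separate random bits. Its message at time $t$ consists of the rounded entries of $y_{i,t}/\Delta$ modulo $2^\ell$, where $0<\Delta\le1$. When this message arrives, all first-stream messages of sensor $i$ created up to $t$ have also arrived. They predict $y_{i,t}$ with a uniformly bounded fourth error moment. Lemma \ref{lem:res} then gives reconstructions $\bar y_{i,t}$ with
\begin{equation}\label{eq:fine}
\E\|\bar y_{i,t}-y_{i,t}\|^2\le c(\Delta^2+4^{-\ell}\Delta^{-2}),\qquad t\ge k_1,
\end{equation}
where $c$ is independent of $k_1$, $\Delta$ and $\ell$. Put $\bar y_{i,t}=0$ for $t<k_1$.

On $\mathcal G_k$, the estimate $x^*_k$ is computed by the Kalman filter with all measurements up to time $k-J$, followed by $J$ steps with subsets of the measurements. Let $\hat x_k$ be the result of the same computation with $\bar y$ in place of $y$. Outside $\mathcal G_k$, put $\hat x_k=\hat x^0_k$.

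Under detectability, stabilizability and $R_i>0$, the Kalman covariance converges and the limiting filter is stable \cite[Ch.~4]{AM}. The gains in the last $J$ steps are then bounded as well. So for some $\lambda<1$, on $\mathcal G_k$,
\[
\|\hat x_k-x_k^*\|\le c\sum_{t\le k}\lambda^{k-t}\sum_i\|\bar y_{i,t}-y_{i,t}\| .
\]
By \eqref{eq:fine}, choosing $\Delta$ small and then $\ell$ large gives $\limsup_k\E[\|\hat x_k-x_k^*\|^2\mathbf 1_{\mathcal G_k}]\le\delta/2$ for every $k_1$. Orthogonality of $x_k-x_k^*$ to functions of the conditioning variables yields the accuracy claim. Requirement (i) follows from the same bounds, since $x_k^*$ has no larger mean-square error than $\hat x_k^0$.

Finally, choose the random-bit rates of the second stream so large that Lemma \ref{lem:pad} applies with $\mu_i=0$. Take $k_1$ and the coefficient vectors from that lemma, for leakage $\varepsilon/2$. The total leakage is at most $\varepsilon$.
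\end{IEEEproof}

\subsection{Necessary Conditions and the Least Leakage Rate}

Consider now an arbitrary admissible PPM and a horizon $K$. Let $B_i$ and $E_i$ be the packets of channel $i$ received before time $K$ by the user and by the eavesdropper. Put $Y_i=(B_i,E_i)$, $B_S=(B_i)_{i\in S}$ and $\Lambda_i=\Lambda_{i,K}$. \emph{In this subsection, all entropies and mutual informations are conditioned on $\Gamma$.}

Given $(x,\Gamma)$, the data of different channels are independent. If $V$ consists of data from channels other than $i$, it follows that
\begin{equation}\label{eq:sub}
I(x;B_i\mid V)=H(B_i\mid V)-H(B_i\mid x),
\end{equation}
which does not increase when $V$ is enlarged. The same holds for $Y_i$.

The next lemma is a form of the key balance of \cite{Czap} that allows nonzero leakage and side information.

\begin{lemma}\label{lem:link}
Let $V$ be constant or, under local feedback, any collection of the $E_j$ with $j\ne i$. Then $H(B_i)\le b_i\Lambda_i$ and
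\begin{equation}\label{eq:link}
I(x;E_i\mid V)\ge\alpha_iI(x;Y_i\mid V)-\kappa_i\big(\Lambda_i-I(x;B_i)/b_i\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z$ be $B_i$, $E_i$ or $Y_i$, with reception probability $\pi=b_i$, $e_i$ or $u_i$, respectively. Write $Z_{<k}$ for its part before time $k$. Let $V'$ be constant, $V$ or $x$. The law of $(z_{i,k},Z_{<k},V')$ given $\Gamma$ does not depend on $(\gamma_{i,k},\gamma^e_{i,k})$. This follows from causality and, for nonconstant $V$, from local feedback. The chain rule therefore gives
\[
H(Z\mid V')=\pi\sum_{k<K}H(z_{i,k}\mid Z_{<k},V').
\]
The entropy of a prefix-free string is at most its expected length, and $Y_i$ contains both $B_i$ and $E_i$. Hence
\[
H(B_i)\le b_i\Lambda_i,\qquad H(E_i\mid V)\ge\alpha_iH(Y_i\mid V),\qquad H(Y_i\mid x)\le\frac{u_i}{b_i}H(B_i\mid x).
\]
The second inequality gives
\[
I(x;E_i\mid V)\ge\alpha_iH(Y_i\mid V)-H(Y_i\mid x,V)=\alpha_iI(x;Y_i\mid V)-\frac{\kappa_i}{u_i}H(Y_i\mid x,V).
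\]
The other two give $H(Y_i\mid x,V)\le u_i(\Lambda_i-I(x;B_i)/b_i)$, and \eqref{eq:link} follows.
\end{IEEEproof}

We also need the usual entropy argument for data-rate bounds.

\begin{lemma}\label{lem:cut}
If $Q>0$ and (i) holds, then $I(x;B_S\mid B_{S^c})\ge Kh_S-c$ for every $S$ and $K\ge2$.
\end{lemma}

\begin{IEEEproof}
Assume $h_S>0$, and let $\mathcal X=\sum_{\rho>1}\Pi_\rho\cN_S$. Since $Q>0$, we can realize $w_1$ as a sum $\xi+w'$ of independent Gaussian vectors, with $\xi$ nondegenerate on $\mathcal X$. Put $V=(x_0,w',w_2,w_3,\dots)$. The sensors outside $S$ do not see $\xi$, so
\[
I(x;B_S\mid B_{S^c})=I(\xi,V;B_S\mid B_{S^c})\ge I(\xi;B_S\mid B_{S^c},V)=I(\xi;B_S,B_{S^c}\mid V).
\]
The state $x_{K-1}$ equals $A^{K-2}\xi$ plus a function of $V$. The differential entropy of $A^{K-2}\xi$ on $\mathcal X$ is $(K-2)h_S$ plus a constant. Given $V$ and the user's data, it is bounded above uniformly in $K$, by (i) and the Gaussian maximum-entropy bound. Subtracting proves the lemma.
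\end{IEEEproof}

\begin{theorem}\label{th:nec}
Let $Q>0$. Suppose that a PPM with either type of feedback satisfies (i) and $\liminf_K\cL_K/K=0$. Then (C1) holds, and $\sum_{i\in S}\sigma_ir_i\ge h_S$ for every $S$.
\end{theorem}

\begin{IEEEproof}
\emph{Rates.} Apply \eqref{eq:link} with constant $V$, and use $I(x;Y_i)\ge I(x;B_i)$. This gives $\cL_K\ge\theta_i(I(x;B_i)-\sigma_i\Lambda_i)$. By Lemma \ref{lem:cut} and \eqref{eq:sub},
\[
Kh_S-c\le\sum_{i\in S}I(x;B_i)\le\sum_{i\in S}(\sigma_i\Lambda_i+\cL_K/\theta_i).
\]
Divide by $K$ and pass to the limit along a sequence on which $\cL_K/K\to0$.

\emph{Dropouts.} Suppose that $p\rho_S^2\ge1$ for some $S$, where $p=\prod_{i\in S\cap\cP}p_i$. In particular, $p>0$. Realize each $w_t$ as a sum $\xi_t+w'_t$ of independent Gaussian vectors, where $\operatorname{Cov}(\xi_t)$ is $\lambda_{\min}(Q)$ times the orthogonal projector onto $\cN_S$. Put $V=(x_0,w'_1,w_2',\dots)$ and $S_0=S\setminus\cP$.

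On the channels in $S_0$, every delivered packet is almost surely intercepted. Let $\iota_t$ be the value of $I(\xi_t;B_{S_0}\mid V,\xi_1,\dots,\xi_{t-1})$ for the given realization of $\Gamma$. The chain rule gives
\[
\sum_{1\le t<K}\E\iota_t\le I(x;B_{S_0})\le\cL_K .
\]
Fix $J\ge1$. Since $\liminf_K\cL_K/K=0$, we can choose $K$ and $k\in[J,K)$ so that $\iota=\sum_{t=k-J+1}^k\iota_t$ has arbitrarily small mean.

Let $d\le J$ be the largest integer such that all channels in $S\cap\cP$ drop their packets at times $k-d+1,\dots,k$. Then $\Pr\{d>j\}=p^{j+1}$ for $0\le j<J$. Given $\Gamma$, $V$ and $\xi_1,\dots,\xi_{k-d}$, the packets received up to time $k$ from sensors outside $S_0$ depend only on those sensors' measurement noises and private randomness. So for the given $\Gamma$, the user's data together with $V,\xi_1,\dots,\xi_{k-d}$ contain at most $\iota$ bits about $\xi_{k-d+1},\dots,\xi_k$.

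The remaining unknown part of $x_k$ is $\sum_{j<d}A^j\xi_{k-j}$. Applying \eqref{eq:rd} to each of its coordinates gives
\[
\E[\|x_k-\hat x_k\|^2\mid\Gamma]\ge4^{-\iota}\lambda_{\min}(Q)\sum_{j<d}\rho_S^{2j}.
\]
The sum is bounded for fixed $J$. Taking expectations and letting $\E\iota\to0$ yields
\[
\sup_k\E\|x_k-\hat x_k\|^2\ge\lambda_{\min}(Q)\sum_{j<J}p^{j+1}\rho_S^{2j}\ge\lambda_{\min}(Q)\,pJ .
\]
Since $J$ is arbitrary, this contradicts (i).
\end{IEEEproof}

For $Q>0$, Theorems \ref{th:suff} and \ref{th:nec} show that $\varepsilon$-secrecy is achievable at some finite rates if and only if (C1) holds, under either type of feedback. Under broadcast feedback, (C2) describes the achievable rates up to the boundary. The last theorem covers rates below this boundary.

\begin{theorem}\label{th:leak}
Let feedback be local and $Q>0$. Suppose that $\rho_\emptyset<1$, that $p_i\rho(A)^2<1$ for all $i$, and that $\sum_{i\in S}b_ir_i>h_S$ for all nonempty $S$. Then the infimum of $\limsup_K\cL_K/K$ over all admissible PPMs and estimators satisfying (i) equals
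\begin{equation}\label{eq:lp}
\min\Big\{\sum_{i=1}^M\theta_i(m_i-\sigma_ir_i)^+:\ 0\le m_i\le b_ir_i\text{ for all }i,\ \ m(S)\ge h_S\text{ for all }S\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Move a minimizer of \eqref{eq:lp} slightly toward the vector $(b_ir_i)_i$. The resulting $m$ satisfies $0<m_i\le b_ir_i$ and $m(S)>h_S$ for nonempty $S$. Use D3 on all channels, with $s_i=r_i-m_i/b_i$. The rate constraint holds by \eqref{eq:length}, and Theorem \ref{th:user} gives (i). Since $\alpha_im_i-\kappa_is_i=\theta_i(m_i-\sigma_ir_i)$, Lemma \ref{lem:pad} gives leakage rates arbitrarily close to \eqref{eq:lp}.

\emph{Converse.} Put $\hat m_i=I(x;B_i\mid B_1,\dots,B_{i-1})$. By the chain rule, \eqref{eq:sub}, and Lemmas \ref{lem:link} and \ref{lem:cut},
\begin{equation}\label{eq:mhat}
0\le\hat m_i\le I(x;B_i)\le b_i\Lambda_i,\qquad Kh_S-c\le\hat m(S)\le I(x;B_S)\le I(x;Y_S).
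\end{equation}
Take any set $S=\{i_1,\dots,i_l\}$, ordered so that $\alpha_{i_1}\ge\dots\ge\alpha_{i_l}$, and put $f_j=I(x;Y_{i_j}\mid Y_{i_1},\dots,Y_{i_{j-1}})$. By \eqref{eq:mhat}, each partial sum $f_1+\dots+f_j$ is at least $\hat m_{i_1}+\dots+\hat m_{i_j}$. Summation by parts gives $\sum_j\alpha_{i_j}f_j\ge\sum_{i\in S}\alpha_i\hat m_i$.

Apply \eqref{eq:link} to channel $i_j$ with $V=(E_{i_1},\dots,E_{i_{j-1}})$. By \eqref{eq:sub} for $Y_{i_j}$, we have $I(x;Y_{i_j}\mid V)\ge f_j$. Therefore
\begin{align*}
\cL_K&\ge\sum_jI(x;E_{i_j}\mid E_{i_1},\dots,E_{i_{j-1}})\\
&\ge\sum_j\alpha_{i_j}f_j-\sum_{i\in S}\kappa_i(\Lambda_i-\hat m_i/b_i)\ \ge\ \sum_{i\in S}\theta_i(\hat m_i-\sigma_i\Lambda_i).
\end{align*}
Maximizing over $S$ gives $\cL_K\ge\sum_i\theta_i(\hat m_i-\sigma_i\Lambda_i)^+$. By \eqref{eq:rate} and \eqref{eq:mhat}, the vectors $\hat m/K$ are bounded, and all their limit points are feasible for \eqref{eq:lp}. Hence $\liminf_K\cL_K/K$ is at least \eqref{eq:lp}.
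\end{IEEEproof}

\section{Examples}

We evaluate the formulas for the channels of \cite[Sec.~IV]{HLH}, with reception probabilities $(0.9,0.95,0.85)$ and interception probabilities $(0.9,0.85,0.95)$. Taking reception and interception to be independent, \eqref{eq:sigma} gives
\[
\sigma\approx(0.0892,\,0.1416,\,0.0422),\qquad \theta\approx(1.0091,\,1.0064,\,1.0072).
\]

\emph{The three-tank system.} The matrix $A$ in \cite{HLH} is positive, with row sums $1$, $0.9894$ and $0.9999$, so it is stable. An eavesdropper who ignores all packets and uses the prior mean therefore has bounded error under every encoding. After the known input is subtracted, Theorem \ref{th:acc} and Corollary \ref{cor:eve} apply. They make the user asymptotically nearly optimal and keep every eavesdropping estimator's mean-square error above $4^{-\varepsilon}$ times the open-loop value.

\emph{An unstable plant.} Keep the sensors of \cite{HLH}, each of which measures a different pair of the three coordinates. Take $A=\lambda I_3$ with $\lambda>1$, and $Q>0$. Then $\cN_S$ has dimension $0$, $1$ or $3$ for $|S|\le1$, $|S|=2$ or $|S|=3$, respectively. By (C1), secrecy at finite rates is achievable exactly when
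\[
\lambda<(0.1\cdot0.15)^{-1/2}\approx8.16 .
\]
The total-capacity hypothesis of \cite[Corollary 1]{HLH} requires $\lambda<(0.1\cdot0.05\cdot0.15)^{-1/6}\approx3.32$.

For $\lambda=2$ we have $p_i\lambda^2<1$ for all $i$, so Theorems \ref{th:suff}(c) and \ref{th:leak} are available under local feedback. With equal rates $r_i=r$, the threshold for bounded covariance is $r=3/2.7\approx1.11$ bits per packet. The threshold for secrecy is $r=3/\sum_i\sigma_i\approx10.99$. At $r=5$, the minimizer of \eqref{eq:lp} is $m\approx(0.446,2,0.554)$, and the least leakage rate is about $1.65$ bits per step.

\section{Conclusions}

For linear Gaussian plants and independent memoryless channels with known statistics, keyless encoding can limit the total leakage about the trajectory to any $\varepsilon>0$ while keeping the user's covariance bounded. With broadcast feedback, (C1) and (C2) are sufficient. For $Q>0$ they are also necessary, apart from equality in (C2). With local feedback, the same dropout condition applies, and the least leakage rate has been found for $Q>0$ and individually reliable channels.

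We have not settled the case of equality in (C2), or the exact rate region under local feedback when some $p_i\rho(A)^2\ge1$. Our codes exist by random selection, use growing memory, and meet an average rather than a peak length constraint. Their start-up delay, and hence the bound on the user's transient error, depends on $\varepsilon$. Efficient codes with the same guarantees remain to be found.

\end{document}
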